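# A Short Proof of the (1 − 1/e) Guarantee for Maximum Target Coverage in Mobile Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of moving sensors in the plane, each within its own distance limit, so that their sensing disks cover as many targets as possible. Liang, Shen and Chen obtained a $(1-1/e)$-approximation by solving a linear program, rounding at random and derandomizing. We give an elementary proof that a deterministic polynomial-time algorithm attains this ratio. The sensors take turns choosing the heaviest subset of targets within reach and scaling down its weights. In a last round, each sensor undoes its own scalings and moves to the heaviest subset. The proof needs no linear programming, probability, local search or partial enumeration, and the ratio has no $\varepsilon$ loss. Given a list of $n$ candidate subsets for each of $M$ sensors, over $N$ targets, the algorithm uses $O(MNn^2)$ arithmetic operations.

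**Keywords:** approximation algorithm; greedy algorithm; mobile sensors; target coverage; wireless sensor network

## 1. Introduction

A wireless sensor network is often required to watch a finite set of targets. Mobile sensors can improve a poor initial deployment, but a battery allows only a limited amount of travel. Liang, Shen and Chen [1] formalized this situation as the Maximum Target Coverage with Limited Mobility (MTCLM) problem and showed that it is NP-hard.

Their main result is that MTCLM can be approximated within $1-1/e$. It is given in a randomized form ([1], Theorem 2) and in a deterministic form ([1], Theorem 3). The latter is stated for the case where the number $n$ of subareas reachable by a sensor is constant. Both rest on an optimal solution of a linear program.

In this paper, we obtain the same guarantee from a different algorithm, whose only decision rule is to pick the heaviest subset in a list. The ratio is not new. The contributions are as follows:

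1. We give a deterministic polynomial-time $(1-1/e)$-approximation algorithm for MTCLM with rational input data, with no restriction on $n$. This contains both forms of the guarantee in [1].
2. We prove the ratio with two short chains of inequalities. The only outside facts used are the arithmetic–geometric mean inequality, the union bound $1-\prod_j a_j\le\sum_j(1-a_j)$ for $a_j\in[0,1]$, and $\ln(1+\delta)\ge\delta-\delta^2/2$ for $\delta\ge0$.

Section 2 discusses earlier proofs and the ideas that we borrow. Section 3 defines the problem. Section 4 gives the algorithms and their analysis, and Section 5 closes with a discussion.

## 2. Related Works

The network model comes from Liao et al. [2], who minimized the total movement needed to cover all targets. Once the reachable subsets are listed, MTCLM asks for one subset from each list with the largest union. This is maximum coverage under a partition matroid, for which plain greedy guarantees only $1/2$ [3,4]. The known routes to $1-1/e$ fall into three groups.

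The first group rounds a linear program. It includes the pipage rounding of Ageev and Sviridenko [5] and the proof in Reference [1]. The rounding argument is short and works for every $n$, but it takes a polynomial-time linear programming algorithm as a black box.

The second group uses local search on an auxiliary objective. Gairing [6] and Filmus and Ward [7] did this for coverage, and Buchbinder and Feldman [8] gave a deterministic version for monotone submodular functions. These proofs design a special sequence of coefficients and then bound the time needed to approach a local optimum. This loses an $\varepsilon$, which Reference [7] recovers by partial enumeration.

The third group follows the continuous greedy algorithm [9]. Golovin, Krause and Streeter [10] gave a round-robin version, TabularGreedy, which is randomized and has ratio $1-1/e-\varepsilon$. Feldman, Naor and Schwartz [11] introduced the measured continuous greedy algorithm. They observed that it can run past time 1 when the parts have bounded size, which improves the ratio. Reference [12] derandomized that algorithm with an $\varepsilon$ loss. Recently, Ganz Rozenman et al. [13] replaced discretization and rounding by a Poisson process of swaps, with expected ratio $(1-\varepsilon)(1-1/e)$.

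Our proof belongs to the third group, and References [10,11] are the closest to it. We take the order of turns from [10]. The multiplicative update, and the fact that bounded parts leave room to spare, come from [11]. The estimate for a single round is the classical greedy argument of [3], and an estimate of the same form appears in [12]. Our last round is the method of conditional expectations with a pessimistic estimator [14], written without probabilities. Our addition is a choice of step size and number of rounds for which the spare room pays for the whole discretization loss. We have not found this choice in earlier work.

## 3. Preliminary and Problem Statement

### 3.1. Network Model and Problem Definition

The plane contains a set $\mathcal T$ of $N$ targets and $M$ sensors with initial positions $s_1,\dots,s_M$. Sensor $i$ may move to any point within distance $d_i$ of $s_i$. It then covers the targets at distance at most $r$ from that point. All coordinates, the limits $d_i$ and the radius $r$ are rational.

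**Definition 1.** *MTCLM problem: choose a permitted final position for every sensor so as to maximize the number of targets covered by at least one sensor.*

Table 1 collects the notation.

**Table 1.** Notations.

| Symbol | Definition |
|---|---|
| $M$, $N$ | the numbers of sensors and targets |
| $OPT$ | the largest number of targets that can be covered |
| $\mathcal U_{i1},\dots,\mathcal U_{in}$ | the list of candidate subsets of sensor $i$, with $n\ge2$ |
| $w_t$ | the weight of target $t$ |
| $w(\mathcal U)$ | $\sum_{t\in\mathcal U}w_t$ |
| $k_{ij}$ | the number of times sensor $i$ discounts $\mathcal U_{ij}$ |
| $q$, $\delta$ | $q=\sqrt{1-1/n}$ and $\delta=1-q$ |

### 3.2. Candidate Subsets

As in Reference [1], a pretreatment replaces the geometry by finite lists. The lists of reachable subareas used there would serve. For completeness, we recall a standard construction.

Fix sensor $i$. Consider its movement disk and the $N$ closed disks of radius $r$ around the targets. Call a point a *candidate* if it lies in the movement disk and is either the lowest point of one of these disks or a common point of two distinct boundary circles. There are at most $(N+1)^2$ candidates.

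Suppose that the sensor can cover a subset $\mathcal U$. The positions from which it does so form a nonempty intersection of some of the disks. A lowest point of this intersection either lies on two distinct boundary circles, or lies on just one and is the lowest point of that disk. Hence some candidate covers $\mathcal U$.

We list the subset covered from each candidate. The coordinates of a candidate have the form $a+b\sqrt c$ with $a,b,c$ rational, so the lists can be computed exactly in polynomial time. We pad them to a common length $n\ge2$ with empty sets, which mean that the sensor stays in place. It remains to choose one subset from each list so that the union is large. The largest such union has size $OPT$.

## 4. Algorithms

From now on the lists may be arbitrary subsets of $\mathcal T$. Set
$$q=\sqrt{1-1/n},\qquad \delta=1-q .$$
Each target carries a weight, initially 1. We first drive the total weight down. We then turn the weights into a schedule without raising their total.

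### 4.1. Discounting Algorithm

Algorithm 1 runs $2n$ rounds. In each round, every sensor in turn finds the heaviest subset in its list and *discounts* it, that is, multiplies the weights of its targets by $q$. Ties are broken by the smallest index.

---
**Algorithm 1:** MTCLM_DISCOUNT

**Input:** the lists $\mathcal U_{ij}$. **Output:** weights $w$, counts $k$.

1. $w_t\leftarrow1$ for all $t$, and $k_{ij}\leftarrow0$ for all $i,j$;
2. **repeat** $2n$ times:
3. &emsp;**for** $i=1,\dots,M$ **do**
4. &emsp;&emsp;choose $j$ maximizing $w(\mathcal U_{ij})$;
5. &emsp;&emsp;$w_t\leftarrow q\,w_t$ for all $t\in\mathcal U_{ij}$, and $k_{ij}\leftarrow k_{ij}+1$;
6. **return** $w,k$.
---

**Theorem 1.** *For any lists of length $n\ge2$, Algorithm 1 ends with $w(\mathcal T)\le N-(1-1/e)\,OPT$.*

**Proof.** Let $O_1,\dots,O_M$ be an optimal choice of subsets, and let $O$ be their union. Put $D=w(\mathcal T)-(N-OPT)$, so that initially $D=OPT$. The $N-OPT$ targets outside $O$ have weight at most 1 each, so $D\le w(O)$ at all times.

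Consider one round, and mark the values at its end by primes. The turn of sensor $i$ lowers $D$ by $\delta$ times the weight of its heaviest subset. This is at least $\delta\,w'(O_i)$, because $O_i$ is in its list and weights never increase. Therefore
$$D-D'\ \ge\ \delta\sum_{i}w'(O_i)\ \ge\ \delta\,w'(O)\ \ge\ \delta D'. \tag{1}$$
Thus $D'\le D/(1+\delta)$. Moreover,
$$(1+\delta)^{2n}\ \ge\ e^{n(2\delta-\delta^2)}\ =\ e^{n(1-q^2)}\ =\ e .$$
Hence $D\le OPT/e$ after $2n$ rounds. $\square$

### 4.2. Deterministic Algorithm

Algorithm 2 adds one more round. Each sensor in turn undoes its own discounts, moves to the subset that is then heaviest, and sets the weights in that subset to zero.

---
**Algorithm 2:** MTCLM_COMMIT

**Input:** the lists $\mathcal U_{ij}$. **Output:** a schedule $j_1,\dots,j_M$.

1. obtain $w,k$ from Algorithm 1;
2. **for** $i=1,\dots,M$ **do**
3. &emsp;for each $j$ and each $t\in\mathcal U_{ij}$, set $w_t\leftarrow w_t/q^{k_{ij}}$;
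4. &emsp;choose $j_i$ maximizing $w(\mathcal U_{ij_i})$;
5. &emsp;$w_t\leftarrow0$ for all $t\in\mathcal U_{ij_i}$;
6. **return** $j_1,\dots,j_M$.
---

**Theorem 2.** *For any lists of length $n\ge2$, Algorithm 2 covers at least $(1-1/e)\,OPT$ targets, using $O(MNn^2)$ arithmetic operations on numbers of polynomial length. Hence the MTCLM problem with rational data has a deterministic polynomial-time $(1-1/e)$-approximation algorithm.*

**Proof.** We show that the turn of sensor $i$ does not raise the total weight. Its $n$ counts $k_{ij}$ sum to $2n$, so the arithmetic–geometric mean inequality gives $\sum_j q^{k_{ij}}\ge nq^2=n-1$. Equivalently,
$$\sum_j\bigl(1-q^{k_{ij}}\bigr)\le1. \tag{2}$$
Let $w$, $v$ and $w'$ be the weights before line 3, after line 3 and after line 5. Then $w_t=v_t\prod_{j:\,t\in\mathcal U_{ij}}q^{k_{ij}}$. Apply the union bound to each target, and then use (2) and the choice of $j_i$:
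$$v(\mathcal T)-w(\mathcal T)\ \le\ \sum_j\bigl(1-q^{k_{ij}}\bigr)\,v(\mathcal U_{ij})\ \le\ v(\mathcal U_{ij_i})\ =\ v(\mathcal T)-w'(\mathcal T).$$
So $w'(\mathcal T)\le w(\mathcal T)$.

At the end, every discount has been undone. A target then has weight 0 if it lies in a chosen subset, and weight 1 otherwise. The total weight is thus the number of targets missed by the chosen subsets, and by Theorem 1 it is at most $N-(1-1/e)\,OPT$.

For the running time, there are $(2n+1)M$ turns of $O(nN)$ operations each. Every weight is 0 or $q^k$ with $0\le k\le2nM$. Since $q^2$ is rational, a difference of sums of weights has the form $a+bq$ with rationals $a,b$ of polynomial length. Its sign is found exactly from the signs of $a$, $b$ and $a^2-b^2q^2$. Finally, Section 3.2 supplies lists of polynomial length in polynomial time. $\square$

## 5. Discussion

The proof works because one quantity, $1-q^2=2\delta-\delta^2$, controls both steps. Two rounds of discounting shrink the bound on $D$ by a factor of at least $e^{1-q^2}$. Two discounts of the same subset use $1-q^2$ of the unit budget in (2), and the worst case for that budget is two discounts of every subset. Setting $1-q^2=1/n$ therefore fits the budget and reaches the factor $e$. No error term is left to estimate or remove. Compared with the earlier routes, this dispenses with the linear programming solver [1,5], the special coefficients and convergence analysis of local search [6–8], and the control of discretization or sampling error [9–12].

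The proof in Reference [1] compares its solution with the value of the linear relaxation, and our argument gives that bound too. Let $x_{ij}\ge0$ and $y_t\in[0,1]$ satisfy $\sum_jx_{ij}\le1$ and $y_t\le\sum_{(i,j):\,t\in\mathcal U_{ij}}x_{ij}$. Put $Y=\sum_ty_t$ and $D=w(\mathcal T)-(N-Y)$. Then (1) becomes
$$D-D'\ \ge\ \delta\sum_{i,j}x_{ij}\,w'(\mathcal U_{ij})\ \ge\ \delta\sum_ty_tw'_t\ \ge\ \delta\sum_t(y_t+w'_t-1)\ =\ \delta D',$$
where the last inequality is $(1-y_t)(1-w'_t)\ge0$. The rest is unchanged, so Algorithm 2 covers at least $(1-1/e)Y$ targets.

When $n$ is constant, as assumed in Theorem 3 of [1], the algorithm makes a constant number of passes over the lists and $O(MN)$ arithmetic operations. It would be interesting to know whether an equally short proof can reach exactly $1-1/e$ with a number of passes sublinear in $n$.
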